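# Transductive Rademacher Complexity and the Minimax Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Transductive Rademacher bounds allow the hypothesis space to be chosen after the unlabeled points are seen. We ask whether the best such choice is as good as the best learning algorithm. Consider agnostic binary classification with $m$ training points and $u\ge m$ test points. We show that, for every benchmark class, the best Rademacher bound exceeds the minimax excess risk by a factor of $O(\min\{\ln m,\sqrt{u/m}\})$. We then construct classes that attain this factor, except in a narrow range of $u/m$ where they attain it up to $\ln\ln m$. On these classes the same factor is lost by every proper algorithm, and by regularized empirical risk minimization over any hypothesis space.

## 1. Introduction

A transductive learner knows in advance which points it will have to classify. The Rademacher bound of El-Yaniv and Pechyony (2009) turns this knowledge into freedom: it holds for any hypothesis space built from the unlabeled training and test points. Those authors regard this freedom as the main advantage of their bound, and they raise the issue of universally effective learning principles for transduction.

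In this paper we measure what the freedom achieves. Suppose that the learner must compete with a class $\mathcal H$ of binary labelings. It may apply the bound to any space of soft hypotheses, with any margin. Let $\Phi(\mathcal H)$ be the smallest excess risk guaranteed in this way, and let $M(\mathcal H)$ be the smallest excess risk guaranteed by any algorithm. How large can $\Phi/M$ be? Our answer is

$$\sup_{\mathcal H}\frac{\Phi(\mathcal H)}{M(\mathcal H)}\asymp\begin{cases}\sqrt{u/m}&\text{if }\ 1\le u/m\le(\ln m/\ln\ln m)^2,\\[2pt] \ln m&\text{if }\ u/m\ge\ln^3m.\end{cases}$$

Between these ranges we determine the ratio up to a factor of $\ln\ln m$. In particular, as $m\to\infty$, the Rademacher method is optimal up to constants for all classes if and only if $u=O(m)$.

The loss cannot be repaired by a sharper analysis of the usual algorithms. The same formula holds if $\Phi$ is replaced by the risk of the best proper algorithm, or of the best regularized empirical risk minimizer (ERM).

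The argument has two parts. The first extracts from an optimal algorithm a cover of $\mathcal H$ with small Rademacher complexity. The second, which is our main contribution, constructs a class whose members are specified by a sequence of decisions. Each decision is too weakly signaled to be estimated, but it determines *where* the later decisions are made. Either the location of the signal reveals the early decisions, or there is also signal at decoy locations, where a local vote recovers the loss.

Section 2 gives the definitions, and Section 3 proves the upper bound. Section 4 constructs the class, and Section 5 gives an algorithm for it. Section 6 combines these results, and Section 7 lists open questions. Technical proofs appear in Appendices A–E.

### 1.1 Related Work

Transductive Rademacher bounds were localized by Tolstikhin, Blanchard, and Kloft (2014) and by Yang (2026). Tolstikhin, Zhivotovskiy, and Blanchard (2015) gave two-sided estimates of uniform deviations for $m=u$. Minimax lower bounds in terms of VC dimension, for realizable transduction, are due to Tolstikhin and Lopez-Paz (2016). The closest result for individual classes is that of Dughmi, Kalayci, and York (2024), who express the optimal agnostic error for $u=1$ through Rademacher complexity. Their random-label lower bound is our Lemma 3(a).

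Learning from a cover under a known marginal goes back to Benedek and Itai (1991). Entropy lower bounds and chaining upper bounds are classical (Birgé & Massart, 1993; Yang & Barron, 1999). For classes of sets with polynomial entropy, Han (2021) obtains matching bounds on empirical processes except at the critical exponent, where a logarithmic gap remains. The $\ln m$ half of our Theorem 1 adapts these classical techniques. Our Theorem 2 shows that a full logarithm can separate every choice of hypothesis space from the minimax risk.

Hanneke, Larsen, and Zhivotovskiy (2024) showed that proper agnostic learners lose a factor of $\sqrt{\ln(1/\tau)}$ when the best error is $\tau$. Their lower bound hides the best hypothesis in the marginal distribution, so it does not apply when the marginal is known. Lecué (2007) proved suboptimality of penalized ERM over a given dictionary for convex surrogate losses. Our lower bound concerns the 0/1 loss and lets the learner choose the dictionary.

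We also borrow several ideas:

- Detecting a high-dimensional signal is easier than estimating it (Ingster & Suslina, 2003).
- One can profit from the points where good hypotheses disagree (Bousquet & Zhivotovskiy, 2021).
- Lemma 4 applies Lindeberg's method to a soft maximum, as in Chatterjee (2005).
- Lemma 7 is a random list-decoding argument (Elias, 1991).

## 2. Definitions

Section 2.1 describes the model and the algorithms we compare. Section 2.2 defines the best Rademacher bound. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Learning Model

We use the distribution-free model of Vapnik (1982), with $2\le m\le u$ and $n\triangleq m+u$. The learner knows the points $x_1,\dots,x_n$, which need not be distinct. Their labels $\mathbf y\in\{\pm1\}^n$ are arbitrary. The learner sees the labels on a uniformly random set $S$ of $m$ indices and outputs $\widehat{\mathbf h}\in[-1,1]^n$.

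A value $g\in[-1,1]$ stands for a random label with mean $g$, so its expected 0/1 loss is $(1-gy)/2$. The average losses on the training set, test set and full sample are $\widehat{\mathcal L}_m$, $\mathcal L_u$ and $\mathcal L_n$. We write $\operatorname{dist}(\mathbf g,\mathbf h)\triangleq\|\mathbf g-\mathbf h\|_1/(2n)$, and $\operatorname{clip}$ denotes truncation to $[-1,1]$.

A vector is a *function of $x$* if it takes equal values on equal points. Let $\mathcal H\subseteq\{\pm1\}^n$ be a class of at least two such vectors. Its *minimax excess risk* is

$$M(\mathcal H)\triangleq\inf_{\text{algorithms}}\ \max_{\mathbf y}\Big\{\mathbf E\,\mathcal L_u(\widehat{\mathbf h})-\min_{\mathbf h\in\mathcal H}\mathcal L_n(\mathbf h)\Big\}.$$

The infimum is attained, by compactness. We consider two restricted versions.

- $M_{\rm prop}(\mathcal H)$ allows only *proper* algorithms, which output a possibly random member of $\mathcal H$.
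- $M_{\rm erm}(\mathcal H)$ allows only *regularized ERM*, which outputs a minimizer of $\widehat{\mathcal L}_m(\mathbf g)+\operatorname{pen}(\mathbf g)$ over a set $\mathcal G\subseteq[-1,1]^n$ of functions of $x$. The set and the penalty may depend on $\mathcal H$ and on all unlabeled data. Any tie-breaking rule is allowed.

Regularized ERM includes minimization over covers, structural risk minimization and Gibbs classifiers with exponential weights.

### 2.2 The Best Rademacher Bound

Let $Q\triangleq1/m+1/u$ and $p_0\triangleq mu/n^2$. Let $\sigma_1,\dots,\sigma_n$ be independent, equal to $1$ and to $-1$ with probability $p_0$ each, and zero otherwise. The transductive Rademacher complexity of $\mathcal G\subseteq\mathbb R^n$ is

$$R(\mathcal G)\triangleq Q\,\mathbf E\sup_{\mathbf g\in\mathcal G}\boldsymbol\sigma^T\mathbf g.$$

Let $\widehat{\mathcal L}^\gamma_m$ be the training error under the margin loss $\min\{1,(1-gy/\gamma)_+\}$. Theorem 2 of El-Yaniv and Pechyony (2009) bounds the test error of $\operatorname{sgn}\mathbf g$, uniformly over $\mathcal G$, by $\widehat{\mathcal L}_m^\gamma(\mathbf g)+R(\mathcal G)/\gamma$ plus slack terms. We drop the slack terms, which only favors the bound, and optimize everything else.

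**Definition 1 (Best Rademacher bound)**

$$\Phi(\mathcal H)\triangleq\inf_{\mathcal G\subseteq\mathbb R^n,\ \gamma>0}\ \max_{\mathbf y}\Big\{\mathbf E\inf_{\mathbf g\in\mathcal G}\widehat{\mathcal L}^\gamma_m(\mathbf g)+\frac{R(\mathcal G)}\gamma-\min_{\mathbf h\in\mathcal H}\mathcal L_n(\mathbf h)\Big\}.$$

**Remark 1** The choice of $\mathcal G$ matters. If $\mathcal H$ consists of all labelings with at most $m$ negative entries, then $R(\mathcal H)\ge c$, whereas $\mathcal G=\{\mathbf 1\}$ gives $\Phi(\mathcal H)\le m/n$.

The next two lemmas, proved in Appendix A, show that $\Phi$ is achievable up to a constant, even by a proper algorithm.

**Lemma 1** *For every $\mathbf y$ and $\mathcal G\subseteq[-1,1]^n$, $\ \mathbf E\sup_{\mathbf g\in\mathcal G}\{\mathcal L_u(\mathbf g)-\widehat{\mathcal L}_m(\mathbf g)\}\le R(\mathcal G)$.*

**Lemma 2** *$M(\mathcal H)\le M_{\rm prop}(\mathcal H)\le4\Phi(\mathcal H)$.*

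## 3. An Upper Bound for Every Class

Fix $\mathcal H$ and let $r\triangleq M(\mathcal H)$. We construct a cover of $\mathcal H$ and bound its complexity in two ways. Let $\boldsymbol\epsilon$ be uniform on $\{\pm1\}^n$. The lemmas of this section are proved in Appendix B.

*Step 1: Construction of the cover.*

**Lemma 3** *(a) $\mathbf E\max_{\mathbf h\in\mathcal H}\boldsymbol\epsilon^T\mathbf h\le2nr$. In particular, $r>0$.*

*(b) Let $\delta\ge32r$. If $N$ members of $\mathcal H$ have pairwise distances greater than $\delta$ and lie within distance $2\delta$ of some $\mathbf h_0\in\mathcal H$, then $\ln N\le Cmr^2/\delta$.*

Let $\delta_j\triangleq32r\cdot2^j$, and let $\mathcal N_j\subseteq\mathcal H$ be a smallest $\delta_j$-cover of $\mathcal H$. Taking a maximal packing in each ball of radius $\delta_{j+1}$ gives $\ln|\mathcal N_j|\le\ln|\mathcal N_{j+1}|+Cmr2^{-j}$. Summing over scales,

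$$\ln|\mathcal N_j|\le Cmr2^{-j}.\tag{1}$$

Since $r\le1$, the set $\mathcal N_J$ is a singleton for some $J\le C\ln m$. Take $\mathcal G=\mathcal N_0$ and $\gamma=1$ in Definition 1, and apply Lemma 1 to ERM over $\mathcal N_0$. This gives

$$\max\{\Phi(\mathcal H),M_{\rm erm}(\mathcal H)\}\le32r+R(\mathcal N_0).\tag{2}$$

*Step 2: Chaining.*

Link each member of $\mathcal N_j$ to a nearest member of $\mathcal N_{j+1}$. Their difference $\mathbf v$ has at most $2\delta_jn$ nonzero entries, each equal to $\pm2$. For $0<\lambda\le1$,

$$\ln\mathbf Ee^{\lambda\boldsymbol\sigma^T\mathbf v}\le4\delta_jnp_0(\cosh2\lambda-1)\le12\delta_jm\lambda^2.$$

The expected maximum of $\boldsymbol\sigma^T\mathbf v$ over these links is therefore at most $\lambda^{-1}\ln|\mathcal N_j|+12\delta_jm\lambda$. For $\lambda=2^{-j}$ this is at most $Cmr$. Summing over $j<J$ and using $Q\le2/m$ yields $R(\mathcal N_0)\le Cr\ln m$.

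*Step 3: Comparison with ordinary Rademacher averages.*

**Lemma 4** *For every $\mathcal V\subseteq\{\pm1\}^n$,*

$$\mathbf E\max_{\mathbf v\in\mathcal V}\boldsymbol\sigma^T\mathbf v\le2\sqrt{p_0}\ \mathbf E\max_{\mathbf v\in\mathcal V}\boldsymbol\epsilon^T\mathbf v+\ln|\mathcal V|.$$

Lemma 4, Lemma 3(a) and (1) give $R(\mathcal N_0)\le4nr/\sqrt{mu}+Cr\le Cr\sqrt{u/m}$. Substituting the two estimates into (2) proves our first theorem.

**Theorem 1** *For all $2\le m\le u$ and every class $\mathcal H$, each of $\Phi(\mathcal H)$, $M_{\rm prop}(\mathcal H)$ and $M_{\rm erm}(\mathcal H)$ is at most*

$$C\min\big\{\ln m,\sqrt{u/m}\big\}\,M(\mathcal H).$$

## 4. A Class of Nested Decisions

Section 4.1 constructs the class. Section 4.2 shows that it is hard for proper algorithms and for regularized ERM.

### 4.1 The Construction

Let $K\ge1$ and $\beta\ge24$ be integers, let $b\triangleq2^{\beta+3}$, and assume

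$$b^K\le m^{1/10}.\tag{3}$$

In particular, $m\ge2^{270}$; we do not optimize constants. Define

$$q\triangleq\frac1{\lceil8n/m\rceil},\qquad d_k\triangleq\lceil m^{1/2}\rceil b^k,\qquad s_k\triangleq\lceil m^{1/8}\rceil b^{K-k},\qquad\omega\triangleq\frac{d_ks_k}{qn}.$$

Then $m/9\le qn\le m/8$. The number $\omega$ does not depend on $k$, satisfies $\omega\ge m^{-3/8}$, and is our unit of risk. We also write $\tau_l\triangleq(2/b)^{l/2}$.

**The points.** A *cell* is a maximal set of indices with the same $x_i$. For $k=1,\dots,K$, *level $k$* consists of $2^{k-1}d_k$ cells of size $s_k^2/q$. The levels contain fewer than $2^Kd_K\le m$ cells, and at most $8m^{0.95}/q<n$ points. The remaining points form one extra cell, which all members of the class label $+1$.

**The tree.** Each node $P$ is a partial labeling of the cells, with values in $\{-1,0,1\}$. Cells with value $0$ are *open*, and $\mathbf o_P$ is their indicator vector. At the root, all cells of all levels are open. A node of depth $j$ will have no open cells in levels $k\le j$, and exactly $2^{k-j-1}d_k$ open cells in each level $k>j$.

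A node of depth $j<K$ has $2^{d_{j+1}}$ children. They keep its labels and extend them as follows.

1. There is one child for each labeling of the $d_{j+1}$ open cells of level $j+1$.
2. In each level $k>j+1$, the open cells are paired in a fixed order. Independently for each child and each pair, one uniformly chosen cell of the pair receives a uniformly random sign. The other stays open.

The class $\mathcal H$ is the set of leaves. There are at most $2^{d_1+\dots+d_i}\le e^{d_i}$ nodes of depth $i$. A realization of the random choices will be fixed in Lemma 7.

### 4.2 Lower Bound for Proper Algorithms and ERM

A label bias of order $1/s_k$ in a cell of level $k$ is too small for its sign to be estimated reliably. Over $d_k$ cells, such a bias is worth a risk of order $\omega$. The next lemma, proved in Appendix C, shows that both restricted families pay this amount at every level.

**Lemma 5** *For every realization of the tree, $\min\{M_{\rm prop}(\mathcal H),M_{\rm erm}(\mathcal H)\}\ge(cK-C)\,\omega$.*

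## 5. An Algorithm That Pays for Only One Level

The algorithm follows a node on its labeled cells and votes locally on its open cells. Section 5.1 analyzes the vote, and Section 5.2 provides a short list of nodes to try. Section 5.3 bounds the risk.

For vectors indexed by cells, products are taken coordinatewise, and

$$\langle\mathbf f,\mathbf g\rangle_k\triangleq\frac1{d_k}\sum_{w\text{ in level }k}f_wg_w.$$

### 5.1 Voting in a Cell

Fix $\mathbf y$. Let $S'$ contain each index independently with probability $q$. For a cell $w$ of level $k$, put

$$Y_w\triangleq\frac1{s_k}\sum_{i\in w\cap S'}y_i,\qquad\theta_w\triangleq\mathbf EY_w.$$

For $T\ge4$ and $0\le\alpha\le1/(8T)$, the vote is $\phi_{T,\alpha}(Y)\triangleq\alpha Y$ if $|Y|\le T$, and $\operatorname{sgn}Y$ otherwise. Define

$$\Gamma_w\triangleq\mathbf E\Big[\frac{\theta_w-qY_w}{1-q}\,\phi_{T,\alpha}(Y_w)\Big],\qquad a_w\triangleq4T\,\mathbf E\operatorname{clip}\Big(\frac{Y_w}{4T}\Big).$$

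The labels in $w\setminus S'$ sum to $s_k(\theta_w-qY_w)/q$. Thus $\Gamma_w$ is the normalized payoff of the vote on unseen points, and a fixed label $h$ has payoff $\theta_wh$.

**Lemma 6** *For $h\in\{\pm1\}$, $\quad\theta_wh-\Gamma_w\le a_wh-\alpha a_w^2+\alpha q+Ce^{-T/4}$.*

The proof is in Appendix D. The term $-\alpha a_w^2$ is the profit from any signal in the cell. The term $\alpha q$ is the cost of sampling without replacement, and it is the source of the dependence on $u/m$.

### 5.2 Short Lists of Children

For a node $P$ with parent $P^-$, define

$$\boldsymbol\Delta_P\triangleq P-P^-,\qquad\boldsymbol\Delta'_P\triangleq2\mathbf o_P-\mathbf o_{P^-}.$$

The first vector records the new labels. The second records which cells stay open.

Let $\mathbf f$ be a vector on level $k$ with entries in $[-1,1]$. We say that $\mathbf f$ *flags* a non-root node if the subtree rooted at that node contains a node $P$ of depth $i<k$ with

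$$\max\{\langle\mathbf f,\boldsymbol\Delta_P\rangle_k,\ \langle\mathbf f,\boldsymbol\Delta'_P\rangle_k\}>5\tau_{k-i}.$$

**Lemma 7** *There is a realization of the tree in which every such $\mathbf f$ flags at most $m$ children of every node.*

The proof is in Appendix E. We fix this realization.

### 5.3 The Algorithm and its Risk

For $1\le t\le K$, let $T_t\triangleq4t$. For $t<30$, let $\alpha_t\triangleq0$. For $t\ge30$, let

$$l_t\triangleq\Big\lceil\frac{12\log_2t}\beta\Big\rceil,\qquad\lambda_t\triangleq2^{l_t}\min\{t^2,K\},\qquad\alpha_t\triangleq\lambda_t2^{l_t-t}.$$

Here $1\le l_t\le t$ and $4^{l_t}\le4t^{24/\beta}\le4t$. Hence $\alpha_t\le4t^32^{-t}\le1/(8T_t)$, as Lemma 6 requires.

**Algorithm 1**

1. Extract from the training set two independent sets $S',S''$, each distributed as in Section 5.1. Compute the corresponding statistics $Y_w,Y'_w$.
2. For $0\le j<k\le K$, define two vectors on level $k$ by
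$$f_{j,k}(w)\triangleq\operatorname{clip}\Big(\frac{Y_w}{4T_{k-j}}\Big),\qquad f'_{j,k}(w)\triangleq f_{j,k}(w)\operatorname{clip}\Big(\frac{Y'_w}{4T_{k-j}}\Big).$$
3. Start a list with the root. For each listed node of depth $j$, add every child flagged by some $\mathbf f_{j,k}$ or $\mathbf f'_{j,k}$.
4. For each listed node $P$ of depth $j$, form a predictor $\mathbf g_P$. It follows $P$ on labeled cells, equals $+1$ on the extra cell, and equals $\phi_{T_{k-j},\alpha_{k-j}}(Y_w)$ on each open cell $w$ of level $k$.
5. Output the $\mathbf g_P$ with the smallest error on $S\setminus(S'\cup S'')$.

To implement line 1, put the training points in random order. Draw the sizes of $S'\setminus S''$, $S'\cap S''$ and $S''\setminus S'$ from their joint law, and fill these sets with consecutive points. If more than $m/2$ points are needed, output anything. The expected number needed is at most $m/4$, so this happens with probability at most $e^{-m/12}$. For the analysis we continue the random order into the test set, so that $S'$ and $S''$ are always defined and have exactly the stated law.

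**Lemma 8** *Algorithm 1 has excess risk at most $C\omega\,(1+qK^{2+24/\beta})$ for every $\mathbf y$.*

**Proof:** Let $\mathbf h^*\in\mathcal H$ minimize $\mathcal L_n$, and let $P_0,\dots,P_K$ be its path. We abbreviate the subscript $P_i$ to $i$.

*Step 1: A node with no further detectable signal is listed.*

Let $j\ge0$ be the smallest index such that

$$\langle\mathbf E\mathbf f_{j,k},\boldsymbol\Delta_i\rangle_k\le6\tau_{k-i}\quad\text{and}\quad\langle\mathbf E\mathbf f'_{j,k},\boldsymbol\Delta'_i\rangle_k\le6\tau_{k-i}\qquad\text{for all }j<i<k\le K.\tag{4}$$

The condition is vacuous at $K-1$, so $j$ exists. It depends on $\mathbf y$ but not on the sample.

For each $j'<j$, one of the inequalities (4), with $j'$ in place of $j$, fails. The corresponding empirical inner product is a sum of at most $2^{k-i}d_k$ independent terms, each bounded by $1/d_k$ in absolute value. By Hoeffding's inequality, it falls $\tau_{k-i}$ below its mean with probability at most $e^{-d_i/2}$. Otherwise $P_{j'+1}$ is flagged. Thus $P_j$ is listed with probability at least $1-Ke^{-\sqrt m/2}$.

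*Step 2: Reduction to this node.*

By Lemma 7, the list has at most $(2Km+1)^K\le e^{C\ln^2m}$ nodes. Let $U$ be the complement of $S'\cup S''$. Condition on $S',S''$ with $|S'\cup S''|\le m/2$. The validation and test sets are then uniform subsets of $U$, each of size at least $m/2$.

Hoeffding's (1963) inequality for sampling without replacement, together with a union bound, shows that the expected test error of the output exceeds the best listed error on $U$ by at most $C\ln m/\sqrt m\le C\omega$. The two failure probabilities above are also at most $C\omega$. Replacing the normalizer $|U|$ by its mean $(1-q)^2n$ costs at most $C/\sqrt n$ in expectation.

For a cell $w$ of level $k$ that is open at $P_j$,

$$\frac1{(1-q)^2n}\,\mathbf E\sum_{i\in w\cap U}y_i\,\phi(Y_w)=\frac{s_k}{qn}\Gamma_w=\frac\omega{d_k}\Gamma_w.$$

On all other cells, $\mathbf g_{P_j}$ agrees with $\mathbf h^*$. Consequently,

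$$\mathbf E\mathcal L_u(\widehat{\mathbf h})-\mathcal L_n(\mathbf h^*)\le C\omega+\frac\omega2\sum_{k>j}\xi_k,\qquad\xi_k\triangleq\langle\boldsymbol\theta\mathbf h^*-\boldsymbol\Gamma,\ \mathbf o_j\rangle_k.\tag{5}$$

*Step 3: Bounding each level.*

Fix $k>j$, put $t=k-j$, and omit the subscript $t$ from the parameters. Lemma 6 gives

$$\xi_k\le\langle\mathbf a,\mathbf h^*\mathbf o_j\rangle_k-\alpha\langle\mathbf a^2,\mathbf o_j\rangle_k+2^t(\alpha q+Ce^{-t}).\tag{6}$$

For $t<30$ this is at most $C$, because $|a_w|\le4T$.

Let $t\ge30$. On level $k$ we have the telescoping identities

$$\mathbf h^*\mathbf o_j=\mathbf h^*\mathbf o_{k-l}+\sum_{i=j+1}^{k-l}\boldsymbol\Delta_i,\qquad\mathbf o_{k-l}=2^{l-t}\mathbf o_j+\sum_{i=j+1}^{k-l}2^{\,i-(k-l)-1}\boldsymbol\Delta'_i.$$

Moreover, $\mathbf E\mathbf f_{j,k}=\mathbf a/(4T)$, $\ \mathbf E\mathbf f'_{j,k}=\mathbf a^2/(4T)^2$, and $\sum_{i\le k-l}\tau_{k-i}\le2\tau_l$. Apply (4) to each identity in turn, and use $|a|\le\lambda a^2+1/\lambda$ on the $2^{l-1}d_k$ cells open at $P_{k-l}$:

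$$\begin{aligned}\langle\mathbf a,\mathbf h^*\mathbf o_j\rangle_k&\le48T\tau_l+\lambda\langle\mathbf a^2,\mathbf o_{k-l}\rangle_k+2^l/\lambda\\&\le\alpha\langle\mathbf a^2,\mathbf o_j\rangle_k+C\lambda T^2\tau_l+2^l/\lambda.\end{aligned}$$

The quadratic term cancels the one in (6). By the choice of parameters,

$$\lambda T^2\tau_l\le16t^42^{-\beta l/2}\le16t^{-2},\qquad2^l/\lambda\le t^{-2}+K^{-1},\qquad2^t\alpha\le4K^{1+24/\beta}.$$

Therefore $\xi_k\le C(t^{-2}+K^{-1}+qK^{1+24/\beta})$. Summing over $t\le K$ in (5) completes the proof. $\square$

## 6. The Worst-Case Gap

We now combine Lemmas 5 and 8.

**Theorem 2** *Let $16\le m\le u$, and put*

$$\Lambda\triangleq\begin{cases}\ln m&\text{if }u\ge m\ln^3m,\\ \min\{\sqrt{u/m},\ \ln m/\ln\ln m\}&\text{otherwise.}\end{cases}$$

*There are points $x_1,\dots,x_n$ and a class $\mathcal H$ for which each of $\Phi(\mathcal H)$, $M_{\rm prop}(\mathcal H)$ and $M_{\rm erm}(\mathcal H)$ is at least $c\Lambda M(\mathcal H)>0$.*

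**Proof:** In the first case take $\beta=24$ and $K=\lfloor(\log_2m)/270\rfloor$. In the second take

$$\beta=\lceil24\log_2\ln m\rceil,\qquad K=\Big\lfloor\min\Big\{\sqrt{u/m},\ \frac{\log_2m}{10(\beta+3)}\Big\}\Big\rfloor.$$

If $K=0$, then $\Lambda\le C$ and any class will do. Otherwise (3) holds and $c\Lambda\le K\le\ln m$. Since $q\le m/u$, both choices give $qK^{2+24/\beta}\le2$. Lemma 8 therefore yields $M(\mathcal H)\le C\omega$.

By Lemma 5, the ratios $M_{\rm prop}/M$ and $M_{\rm erm}/M$ are at least $cK-C$. They are also at least $1$, so they are at least a constant multiple of $K$. Lemma 2 transfers the bound to $\Phi$. $\square$

Theorems 1 and 2 give the formula in the introduction.

**Remark 2** For $0<\varepsilon\le1$, taking $\beta=\lceil24/\varepsilon\rceil$ and the largest $K$ allowed by (3) replaces $\ln^3m$ by $\ln^{2+\varepsilon}m$. The constant $c$ then depends on $\varepsilon$.

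**Remark 3** The separation also holds for inductive learning with a known marginal. Fix $m$ and let $n\to\infty$ through multiples of $m$. The tree and the cell masses $8s_k^2/m$ do not change, and Algorithm 1 uses only the cell and label of each training point. Uniformly over labelings, the training set becomes i.i.d. in total variation, and $|\mathcal L_u-\mathcal L_n|\le m/n\to0$. Hence there is a class, with a known marginal on a finite domain, on which all proper learners and all regularized ERMs lose a factor of order $\ln m$.

## 7. Concluding Remarks

We compared the best transductive Rademacher bound with the best algorithm, class by class. A well-chosen hypothesis space always comes within a logarithmic factor of the minimax risk, and within a constant when the training and test sets have comparable sizes. For large test sets, no choice of space removes the logarithm in general.

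Our bounds do not match when $u/m$ lies between $(\ln m/\ln\ln m)^2$ and $\ln^{2+\varepsilon}m$. There they differ by a factor of at most $O(\ln\ln m)$. It would also be interesting to know whether $\Phi$ is always comparable to $M_{\rm prop}$, and whether the full gap occurs for classes defined by natural graphs.

## Appendix A. Proofs from Section 2

**Proof of Lemma 1:** We use a coupling in the spirit of Tolstikhin et al. (2015). With $\nu=m/n$,

$$\mathcal L_u(\mathbf g)-\widehat{\mathcal L}_m(\mathbf g)=\frac Q2\sum_i(1_S(i)-\nu)\,y_ig_i.$$

Order the indices at random. Let $S$ be the first $m$, and let $S^*$ be the first $N$, for an independent $N\sim\mathrm{Bin}(n,\nu)$. Put $\kappa=\mathbf E(N-m)_+=\mathbf E(m-N)_+\le1/(2\sqrt Q)$. Given $S$, an index lies in $S^*$ with probability $1-\kappa/m$ if it is in $S$, and $\kappa/u$ otherwise. Hence

$$\mathbf E[1_{S^*}-\nu\mid S]=(1-\kappa Q)(1_S-\nu),\qquad1-\kappa Q\ge\tfrac12.$$

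By Jensen's inequality, the expected supremum in the lemma is at most $Q\,\mathbf E\sup_{\mathbf g}\sum_i(1_{S^*}(i)-\nu)y_ig_i$. A second application replaces $\nu$ by an independent copy of $1_{S^*}$. The resulting coefficients of the $g_i$ have the law of $\boldsymbol\sigma$. $\square$

**Proof of Lemma 2:** Fix $\mathcal G$ and $\gamma$ for which the maximum in Definition 1 has a finite value $\varphi$. Let $\mathcal G'$ be the closure of $\{\operatorname{clip}(\mathbf g/\gamma):\mathbf g\in\mathcal G\}$. A coordinatewise 1-Lipschitz map does not increase $R$ (El-Yaniv & Pechyony, 2009, Lemma 5), so $R(\mathcal G')\le R(\mathcal G)/\gamma$. Also, the loss of $\operatorname{clip}(g/\gamma)$ is at most the margin loss of $g$.

For the labeling $\mathbf y=\mathbf h\in\mathcal H$ we therefore have $\mathbf E\min_{\mathcal G'}\widehat{\mathcal L}_m+R(\mathcal G')\le\varphi$. In particular, $R(\mathcal G')\le\varphi$. Since $\mathcal L_n-\widehat{\mathcal L}_m=\frac un(\mathcal L_u-\widehat{\mathcal L}_m)$, Lemma 1 gives $\min_{\mathcal G'}\mathcal L_n\le\varphi$. That is, some $\mathbf g_{\mathbf h}\in\mathcal G'$ satisfies $\operatorname{dist}(\mathbf g_{\mathbf h},\mathbf h)\le\varphi$.

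Now let $\mathbf y$ be arbitrary, and output the $\mathbf h\in\mathcal H$ that minimizes $\widehat{\mathcal L}_m(\mathbf g_{\mathbf h})$. The test errors of $\mathbf h$ and $\mathbf g_{\mathbf h}$ differ by at most $n\varphi/u\le2\varphi$. By Lemma 1, for every $\mathbf h^*\in\mathcal H$,

$$\mathbf E\mathcal L_u(\widehat{\mathbf h})\le2\varphi+R(\mathcal G')+\mathcal L_n(\mathbf g_{\mathbf h^*})\le4\varphi+\mathcal L_n(\mathbf h^*).\qquad\square$$

## Appendix B. Proofs from Section 3

**Proof of Lemma 3:** For (a), take $\mathbf y=\boldsymbol\epsilon$. Every algorithm has expected test error $1/2$, while $\mathbf E\min_{\mathbf h}\mathcal L_n(\mathbf h)=\frac12-\frac1{2n}\mathbf E\max_{\mathbf h}\boldsymbol\epsilon^T\mathbf h$.

For (b), assume $N\ge2$ and choose $\mathbf h$ uniformly among the $N$ hypotheses. Draw independent labels with means $\rho h_i$, where $\rho=16r/\delta\le1/2$. An optimal algorithm satisfies

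$$\frac\rho{2u}\,\mathbf E\sum_{i\notin S}|\widehat h_i-h_i|=\mathbf E\mathcal L_u(\widehat{\mathbf h})-\mathbf E\mathcal L_n(\mathbf h)\le r.$$

Run it on two disjoint random training sets, which is possible because $2m\le n$. Predict each index from a run in which it is a test point. The combined prediction has expected distance at most $2r/\rho=\delta/8$ from $\mathbf h$. The nearest of the $N$ hypotheses is therefore $\mathbf h$ with probability at least $3/4$.

Let $I$ be the mutual information between $\mathbf h$ and the $2m$ observed examples. Fano's inequality gives

$$I\ge\ln N-H_2(1/4)-\tfrac14\ln(N-1)\ge\tfrac16\ln N,$$

where $H_2$ is the binary entropy in nats. On the other hand, $I$ is at most the average KL divergence to the model with means $\rho\mathbf h_0$. Thus

$$I\le2m\cdot2\delta\cdot\rho\ln\frac{1+\rho}{1-\rho}\le12m\delta\rho^2\le Cmr^2/\delta.\qquad\square$$

**Proof of Lemma 4:** Let $F(\mathbf z)=\ln\sum_{\mathbf v\in\mathcal V}e^{\mathbf z^T\mathbf v}$. Since $v_i=\pm1$, for each $\mathbf z$ and $i$ there is $A\in[0,1]$ such that, for all $t$,

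$$F(\mathbf z+t\mathbf e_i)+F(\mathbf z-t\mathbf e_i)-2F(\mathbf z)=\ln(1+A\sinh^2t).$$

By concavity of the logarithm and $\sinh^21<2$,

$$p_0\ln(1+A\sinh^21)\le\tfrac12\ln(1+4p_0A)\le\tfrac12\ln\big(1+A\sinh^2(2\sqrt{p_0})\big).$$

Thus replacing one coordinate $\sigma_i$ by $2\sqrt{p_0}\,\epsilon_i$ does not decrease $\mathbf EF$. Replace all coordinates in turn, and use $0\le F(\mathbf z)-\max_{\mathbf v}\mathbf z^T\mathbf v\le\ln|\mathcal V|$. $\square$

## Appendix C. Proof of Lemma 5

We use random labels and work with *correlation*, which is one minus twice the error. Let $m_w$ be the number of training points in cell $w$, and let $z_w$ be the sum of their labels.

On level $k$, $\mathbf Em_w\in[8s_k^2,9s_k^2]$. By Chernoff bounds for sampling without replacement, all cells of all levels satisfy

$$4s_k^2\le m_w\le18s_k^2,$$

except with probability at most $2me^{-m^{1/4}}\le\omega$. We condition on a set $S$ with this property. Let $\eta\in(0,1/2]$ be a small absolute constant.

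**Proper algorithms.** Give each cell $w$ of level $k$ an independent uniform sign $\zeta_w$, and draw its labels independently with mean $\eta\zeta_w/s_k$. Labels in the extra cell have mean zero.

Consider the path whose $k$th step labels the open cells of level $k$ according to $\boldsymbol\zeta$. Its other labels in level $k$ depend only on the signs in earlier levels, so they contribute zero in expectation. Its leaf has expected full-sample correlation $\eta K\omega$.

Given the training labels, the expected test correlation of $\mathbf h\in\mathcal H$ is $\sum_wV_wh_w$, where

$$V_w=\frac{|w|-m_w}u\cdot\frac\eta{s_k}\tanh\Big(z_w\operatorname{artanh}\frac\eta{s_k}\Big),\qquad|V_w|\le\frac{4\eta^2\omega}{d_k}\cdot\frac{|z_w|}{s_k}.$$

Given $\zeta_w$, the variable $z_w/s_k$ has mean at most $9$ in absolute value and sub-Gaussian variance proxy at most $18$. Hence the $V_w$ are independent, symmetric and sub-Gaussian with scale $C\eta^2\omega/d_k$.

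On level $k$, a leaf equals $\sum_{i\le k}\boldsymbol\Delta_{P_i}$. The $i$th term has at most $e^{d_i}$ possible values, each with at most $2^{k-i}d_k$ nonzero entries. The sub-Gaussian maximal inequality gives

$$\mathbf E\max_{\mathbf h\in\mathcal H}\sum_wV_wh_w\le\sum_{k}\sum_{i\le k}\frac{C\eta^2\omega}{d_k}\sqrt{2^{k-i}d_kd_i}=C\eta^2\omega\sum_k\sum_{i\le k}\tau_{k-i}\le C\eta^2K\omega.$$

The excess risk of any proper algorithm is thus at least $\frac12(\eta-C\eta^2)K\omega-C\omega$. Choosing $\eta$ small proves the claim.

**Regularized ERM.** Choose a uniformly random leaf $\mathbf h$, with path $P_0,\dots,P_K$. Call a cell $w$ of level $k$ *active* if it is open at $P_{k-1}$. Draw independent labels with mean $\mu_w=\eta h_w/s_k$ in active cells, and $\mu_w=0$ elsewhere. Again $\mathbf h$ has expected correlation $\eta K\omega$.

View hypotheses as vectors indexed by cells. The output $\widehat{\mathbf g}$ attains

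$$F(\mathbf z)=\sup_{\mathbf g\in\mathcal G}\{\mathbf g^T\mathbf z-2m\operatorname{pen}(\mathbf g)\},$$

and $F$ is 1-Lipschitz in each coordinate. With $v_w=\frac mu(|w|-m_w)\mu_w$, the expected test correlation is

$$\frac1m\mathbf E\,\mathbf v^T\widehat{\mathbf g}\le\frac1m\mathbf E[F(\mathbf z+\mathbf v)-F(\mathbf z)].\tag{7}$$

We compare both $\mathbf z$ and $\mathbf z+\mathbf v$ with a vector $\mathbf G$ of independent $N(0,m_w)$ variables, using two facts about 1-Lipschitz functions $f$.

1. Replacing a sum of i.i.d. signs of variance at least $3/4$ by a Gaussian with the same mean and variance changes $\mathbf Ef$ by at most $C$. This is the mean central limit theorem (Esseen, 1958).
2. The second derivative of $t\mapsto\mathbf Ef(G_w+t)$ is at most $m_w^{-1/2}$ in absolute value, by Gaussian integration by parts.

Fix $\kappa\in\{0,1\}$. Condition on $P_{k-1}$ and on the labels in levels below $k$. The variables $z_w+\kappa v_w$ on level $k$ are then independent, and the signs $h_w$ on active cells are uniform.

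For an inactive cell, replacing $z_w$ by $G_w$ costs at most $C$, by the first fact. For an active cell, apply the first fact given $h_w$, and then change the variance from $m_w(1-\mu_w^2)$ to $m_w$ at a further cost of at most $C$. This leaves $G_w+h_w\delta_w$, with a deterministic $0\le\delta_w\le36\eta s_k$. Averaging over $h_w$ cancels the linear term, so by the second fact removing the shift costs at most $\delta_w^2/\sqrt{m_w}\le C\eta^2s_k$.

Replace the levels in the order $K,K-1,\dots,1$, and then the extra cell. Since $2^K\le s_K$ and $d_ks_k\le m\omega$,

$$|\mathbf EF(\mathbf z+\kappa\mathbf v)-\mathbf EF(\mathbf G)|\le C2^Kd_K+C\eta^2\sum_kd_ks_k\le Cm\omega(1+\eta^2K).$$

Thus (7) is at most $C\omega(1+\eta^2K)$, and the claim follows as before. $\square$

## Appendix D. Proof of Lemma 6

We omit the subscript $w$. Let $Z=Y-\theta$ and

$$W=\frac{\theta-qY}{1-q}=\theta-\frac{qZ}{1-q}=Y-\frac Z{1-q}.$$

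We have $\mathbf EZ^2=1-q$, so $\mathbf EW=\theta$ and $\mathbf E[WY]=\theta^2-q$. The inequality $e^x-1-x\le x^2$ for $|x|\le1$ gives $\mathbf Ee^{\pm Z}\le e$. Hence the event $B=\{|Z|>T/2\}$ satisfies

$$\mathbf E[(1+T+|Z|)^2\,1_B]\le Ce^{-T/4}.\tag{8}$$

Since $\theta h\le ah+|\theta-a|$, it suffices to prove

$$|\theta-a|+\alpha a^2\le\Gamma+\alpha q+Ce^{-T/4}.\tag{9}$$

**Case 1: $|\theta|\le3T$.** Truncation at $4T$ changes $Y$ by at most $|Z|1_B$. Therefore $|\theta-a|\le Ce^{-T/4}$ and $\alpha a^2\le\alpha\theta^2+Ce^{-T/4}$.

Outside $B$ we have $W\phi(Y)\ge\alpha WY$. Indeed, this is an equality if $|Y|\le T$. If $|Y|>T$, then $W$ has the sign of $Y$, and $\alpha|Y|\le1$. Bounding the contribution of $B$ by (8) gives $\Gamma\ge\alpha(\theta^2-q)-Ce^{-T/4}$, and (9) follows.

**Case 2: $|\theta|>3T$.** By symmetry, assume $\theta>0$. If $\phi(Y)\ne1$, then $|Z|\ge\theta-T\ge2\theta/3$, so $B$ occurs and $|W|\le3|Z|$. By (8), $\Gamma\ge\theta-Ce^{-T/4}$.

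Also $|a-\min\{\theta,4T\}|\le\mathbf E|Z|\le1$, whence $|\theta-a|\le\theta-2T$. Finally, $\alpha a^2\le2T$. These three bounds give (9). $\square$

## Appendix E. Proof of Lemma 7

Rounding $\mathbf f$ to multiples of $1/m$ changes each relevant inner product by at most $2^{k-i}/m\le\tau_{k-i}$. It therefore suffices to treat rounded vectors, with the threshold $4\tau_{k-i}$ in the definition of flagging.

Fix such an $\mathbf f$ on level $k$, and a node $P$ of depth $i<k$, identified by its position in the tree. Given its parent, each of $\langle\mathbf f,\boldsymbol\Delta_P\rangle_k$ and $\langle\mathbf f,\boldsymbol\Delta'_P\rangle_k$ is a sum of $2^{k-i-1}d_k$ independent centered terms, one per pair. Each term is bounded by $2/d_k$ in absolute value. By Hoeffding's inequality, each sum exceeds $4\tau_{k-i}$ with probability at most $e^{-4d_i}$.

Now condition on a node of depth $j$. The subtrees of its children are independent. Each child is flagged with probability at most $\sum_{i>j}2e^{d_i}e^{-4d_i}\le e^{-2d_{j+1}}$. The probability that at least $m$ children are flagged is thus at most

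$$\big(2^{d_{j+1}}e^{-2d_{j+1}}\big)^m\le e^{-m^{3/2}}.$$

There are at most $K^2e^{d_K}(2m+1)^m\le e^{3m\ln m}$ choices of the node, the level and the rounded vector. Since $3\ln m<\sqrt m$, a union bound completes the proof. $\square$
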